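# On the Limits of the Modified Standard Embedding in Nonlinear Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine which constraints can be admitted, alongside convex ones, in the modified standard embedding of Fandom Noubiap. The embedding is called successful if the connected component of the set of generalized critical points through the starting point reaches $t=1$. Let $n\ge3$, and let $g\in C^\infty(\mathbb R^n,\mathbb R)$ have $0$ as a regular value. The embedding is successful for all problems with a non-empty compact feasible set given by $g\le0$ and convex constraints if and only if no tangent hyperplane of a positive level set of $g$ meets $\{g<0\}$. Such constraints can be combined freely, without a constraint qualification. For every other $g$, one convex constraint and a linear objective cause failure on an open set of starting points. A regular equation $h=0$, split into two inequalities, passes the same test exactly when $h$ is a function of one linear form. For $2\le m\le n$ such equations, the only splitting into linear combinations without repetitions that always succeeds is the one into the $2m$ inequalities $\pm h_i\le0$. The splitting into $m+1$ inequalities proposed by Fandom Noubiap already fails for a convex program with two binary variables.

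**Keywords:** Nonlinear optimization, pathfollowing methods, standard embedding, generalized critical points, quasiconvexity, ridge functions

## 1 Introduction

For $f,g_j\in C^1(\mathbb R^n,\mathbb R)$ and a finite index set $J$, consider

$$(P)\qquad \min\{f(x)\mid x\in M\},\qquad M:=\{x\in\mathbb R^n\mid g_j(x)\le0,\ j\in J\}.$$

Equations are brought into this form by splitting them into inequalities. In [5], the system $h_1=\dots=h_m=0$ is replaced by

$$h_1\le0,\ \dots,\ h_m\le0,\qquad -(h_1+\dots+h_m)\le0. \tag{1.1}$$

The last of the embeddings developed in [5] (Sections 4 and 5) is

$$\hat P(t):\qquad \min\{f(x,t)\mid g_j(x,t)\le0,\ j\in J,\ x\in B\},\qquad t\in[0,1],$$

where $B:=\{x\mid\|x\|^2\le q\}$ and

$$f(x,t):=tf(x)+(1-t)\|x-x^0\|^2,\qquad g_j(x,t):=tg_j(x)+(t-1)w_j,\qquad w_j:=|g_j(x^0)|.$$

Throughout we assume:

**(A1)** $M$ is non-empty and $M\subset\operatorname{int}B$.

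**(A2)** $x^0\in\operatorname{int}B$ and $w_j>0$ for all $j\in J$.

A feasible point $x$ of $\hat P(t)$ is a **generalized critical point** (g.c. point) if $D_xf(x,t)$ and the $x$-derivatives of the active constraints, the ball constraint included, form a linearly dependent family [10]. The pairs $(x,t)$ of this kind form a compact set $\Sigma_{gc}\subset B\times[0,1]$. Let $C(x^0)$ be its connected component through $(x^0,0)$. We call the embedding **successful** if $C(x^0)$ contains a point with $t=1$. Without this, no pathfollowing method that stays in $\Sigma_{gc}$ can arrive at $(P)$, whichever branches it explores.

The known guarantees for standard embeddings rest on the Mangasarian–Fromovitz Constraint Qualification (MFCQ) along the whole homotopy (cf. [1], [6], [9]; see [7] for an interior embedding with jumps). In [5] it is derived from pseudoconvexity with a Slater point (Theorem 3.4), or from the Enlarged MFCQ (Theorem 4.7). The latter forces $M$ to be homeomorphic to a ball, and the MFCQ never holds at $t=1$ for split equations. Yet the computations in [5], made with closely related embeddings, reach $t=1$ without these assumptions. They also show the splitting joining components that were separate. In all these computations each constraint is a function of one linear form. We ask how far such success extends.

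First, we introduce *one-sided* functions. They include all quasiconvex functions and all functions of one linear form. If all constraints are one-sided, the embedding is successful for every objective and every starting point (Theorem 3.1).

Secondly, we construct examples showing that this is the limit for $n\ge3$. Among smooth functions with $\{g\le0\}=\operatorname{cl}\{g<0\}$, the one-sided ones form the unique largest class that contains the convex ones and guarantees success (Theorem 4.5). Outside it, failure can be forced for all starting points in a given ball except a set of arbitrarily small measure (Theorem 4.6).

Next, we treat equations, again for $n\ge3$. A smooth regular equation is always safe to split exactly when it depends on one linear form (Theorem 4.7). For $m\le n$ such equations, a linear splitting without repetitions needs $2m$ inequalities. So (1.1) is not sufficient for $m\ge2$ (Theorem 4.8).

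The positive result uses Browder's continuation theorem [4]. Three older ideas are close to its proof. Reversing a sign when a singularity is passed goes back to Branin [3]. Auxiliary vector fields stand in for constraint gradients in homotopy methods under quasi-normal cone conditions (cf. [13]), although there they define a new homotopy. Synchronizing several non-monotone functions of one variable is the mountain climbing problem (cf. [8]).

Section 2 collects definitions and tools. Section 3 proves the positive result, and Section 4 contains the constructions and characterizations. Section 5 states what is not claimed and answers a question from [5] on quasiconvex constraints.

## 2 Theoretical Background

We write $Dg$ for the row vector of partial derivatives and $\nabla g$ for its transpose. For $g\in C^1(\mathbb R^n,\mathbb R)$ put

$$\Omega(g):=\{x\mid g(x)>0,\ Dg(x)\ne0\}.$$

If $Dg(x)\neq0$, the tangent hyperplane of the level set through $x$ is $H_g(x):=\{y\mid Dg(x)(y-x)=0\}$.

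**Definition 2.1**

(i) $g$ has the **tangent property** if $g\ge0$ on $H_g(x)$ for all $x\in\Omega(g)$.

(ii) $g$ is **one-sided** if, for every $x^*$ with $g(x^*)\le0$, the function $x\mapsto Dg(x)(x-x^*)$ does not take both signs on any connected component of $\Omega(g)$.

(iii) $g$ is a **ridge function** if $g(x)=\gamma(\ell^Tx)$ with $\ell\in\mathbb R^n$ and $\gamma\in C^1(\mathbb R,\mathbb R)$.

The following condition holds, for instance, if $0$ is a regular value of $g$:

**(R)** $\{g\le0\}=\operatorname{cl}\{g<0\}$.

**Lemma 2.2** *The following $C^1$-functions are one-sided:*

*(a) ridge functions;*

*(b) functions $\gamma\circ c$, where $c\in C^1$ is quasiconvex and $\gamma\in C^1$ satisfies $\gamma(u)\le0\iff u\le0$ (in particular, quasiconvex functions);*

*(c) functions with the tangent property and (R).*

**Proof:** Let $g(x^*)\le0$.

(a) We have $Dg(x)(x-x^*)=\gamma'(\ell^Tx)\,\ell^T(x-x^*)$. Neither factor vanishes on $\Omega(g)$, the second because $g(x)\ne g(x^*)$.

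(b) On $\Omega(g)$ we have $c(x)>0\ge c(x^*)$, hence $Dc(x)(x-x^*)\ge0$. The factor $\gamma'(c(x))$ does not vanish there.

(c) If $g(y)<0$, then $Dg(x)(x-y)$ has no zero in $\Omega(g)$, so its sign is constant on each component. If $Dg(x)(x-x^*)$ took both signs on a component, the same would hold for all $y$ near $x^*$. By (R), some of these $y$ have $g(y)<0$, a contradiction. ∎

A *continuum* is a non-empty compact connected set.

**Theorem 2.3** (Browder [4], see also [11]) *Let $B\subset\mathbb R^n$ be non-empty, compact and convex, and let $F:B\times[0,2]\to B$ be continuous. Then $\{(x,\theta)\mid F(x,\theta)=x\}$ contains a continuum meeting both $B\times\{0\}$ and $B\times\{2\}$.*

We also use two standard facts about a compact metric space (cf. [12]). Every sequence of continua has a subsequence that converges in the Hausdorff metric to a continuum. A connected component that misses a closed set lies in an open and closed set that also misses it.

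## 3 The embedding with one-sided constraints

**Theorem 3.1** *Assume (A1) and (A2). Let $f\in C^1$, and let all $g_j$ be one-sided. Then:*

*(a) The point $(x^0,0)$ and the whole set $M\times\{1\}$ lie in one connected component of $\Sigma_{gc}\cup(M\times\{1\})$.*

*(b) The embedding is successful.*

**Proof:** (a) Fix $x^*\in M$. We construct a continuum in $\Sigma_{gc}\cup(M\times\{1\})$ that contains $(x^0,0)$ and $(x^*,1)$.

*Step 1: choice of signs.* On each component of $\Omega(g_j)$ put $\nu_j:=\pm\nabla g_j$, with the sign chosen so that $\nu_j(x)^T(x-x^*)\ge0$. Elsewhere put $\nu_j:=0$. We use only the following properties:

**(N)** On $\{x\in B\mid g_j(x)>0\}$ the field $\nu_j$ is continuous and bounded, and $\nu_j(x)^T(x-x^*)\ge0$. On $\Omega(g_j)$ it is a non-zero multiple of $\nabla g_j$.

With $u^+:=\max\{u,0\}$, define for $k\in\mathbb N$

$$V_k(x,t):=\nabla_xf(x,t)+k\sum_{j\in J}g_j(x,t)^+\big(k\,\nu_j(x)+x-x^*\big).$$

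Since $g_j(x,t)^+\le g_j(x)^+$, this field is continuous on $B\times[0,1]$.

*Step 2: continuation.* For $\theta\in[0,2]$ let

$$t(\theta):=\min\{\theta,1\},\qquad B_\theta:=x^*+\min\{1,2-\theta\}(B-x^*)\subset B.$$

Let $F_k(x,\theta)$ be the Euclidean projection of $x-V_k(x,t(\theta))$ onto $B_\theta$. The map $F_k$ is continuous. Its fixed points are the points $x\in B_\theta$ with

$$V_k(x,t(\theta))^T(x-y)\le0\qquad\text{for all }y\in B_\theta. \tag{3.1}$$

For $\theta=0$ we have $V_k=2(x-x^0)$, so $x^0$ is the only fixed point. For $\theta=2$ the only fixed point is $x^*$. Theorem 2.3 gives a continuum $\Gamma_k$ of fixed points containing $(x^0,0)$ and $(x^*,2)$. Passing to a subsequence, let $\Gamma_k$ converge to a continuum $\Gamma$. It contains these two points as well.

*Step 3: feasibility.* Let $L$ bound $\|\nabla_xf\|$ on $B\times[0,1]$. Taking $y=x^*$ in (3.1) and using (N), we obtain on $\Gamma_k$

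$$\|x-x^*\|\sum_jg_j(x,t(\theta))^+\le L/k.$$

The point $x^*$ is feasible for all $t$. Hence, for every $(x,\theta)\in\Gamma$, the point $x$ is feasible for $\hat P(t(\theta))$. In particular $x\in M$ if $\theta\ge1$.

*Step 4: criticality.* Let $(x,t)\in\Gamma$ with $t<1$, and choose $(x_k,t_k)\in\Gamma_k$ converging to it. Let $J_0\subset J$ be the active set at $(x,t)$. For $j\in J_0$ we have $tg_j(x)=(1-t)w_j>0$. Thus $t>0$, and $\nu_j$ is continuous at $x$.

For large $k$, (3.1) says that $V_k(x_k,t_k)+\rho_kx_k=0$, where $\rho_k\ge0$, and $\rho_k=0$ if $x\in\operatorname{int}B$. The terms with $j\notin J_0$ vanish. So we have a linear relation with non-negative coefficients between the vectors

$$\nabla_xf(x_k,t_k),\qquad \nu_j(x_k)+\tfrac1k(x_k-x^*)\quad(j\in J_0),\qquad x_k,$$

and its first coefficient is $1$. Normalizing the coefficients and passing to the limit gives

$$\mu_0\nabla_xf(x,t)+\sum_{j\in J_0}\mu_j\nu_j(x)+\rho x=0. \tag{3.2}$$

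Here the coefficients are non-negative and not all zero, and $\rho=0$ if $x\in\operatorname{int}B$.

If $Dg_j(x)=0$ for some $j\in J_0$, then $x$ is a g.c. point by definition. Otherwise each $\nu_j(x)$ is a non-zero multiple of $\nabla_xg_j(x,t)$, and (3.2) shows that $x$ is a g.c. point.

The image of $\Gamma$ under $(x,\theta)\mapsto(x,t(\theta))$ is the required continuum.

(b) Suppose that $C(x^0)$ misses $t=1$. Then it lies in an open and closed subset of $\Sigma_{gc}$ that misses $t=1$. This subset is also open and closed in $\Sigma_{gc}\cup(M\times\{1\})$, which contradicts (a). ∎

**Corollary 3.2** *Assume (A1) and (A2). Let the constraints be one-sided inequalities and $m\ge1$ equations $h_i=0$ with ridge functions $h_i$, each split into $h_i\le0$ and $-h_i\le0$. Then $C(x^0)\supset M\times\{1\}$.*

**Proof:** At every point of $M$ the constraints $h_1$ and $-h_1$ are active. Hence $M\times\{1\}\subset\Sigma_{gc}$, and Theorem 3.1(a) applies. ∎

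The corollary covers all convex programs in which some variables are required to be binary, by $x_i(x_i-1)=0$, or integer, by $\sin\pi x_i=0$. For these problems the starting component contains every global minimizer, however many components $M$ has.

**Remark 3.3** An active ridge constraint with vanishing gradient makes a whole slice of the feasible set consist of g.c. points. The connection does not rely on such slices.

Suppose each $g_j$ is convex or has the form $\gamma_j(\ell_j^Tx)$. Then (N) also holds for $\nu_j:=\nabla g_j$ and $\nu_j:=(\ell_j^T(x-x^*))\ell_j$, respectively, and the inequality in (N) is strict. Multiplying (3.2) by $x-x^*$ shows that $\mu_0>0$.

Suppose in addition that $f$ is a convex polynomial and that all constraints are ridge functions with non-constant polynomials $\gamma_j$. A feasible solution of (3.2) with $t<1$ minimizes the strictly convex function $f(\cdot,t)$ over $\{y\in B\mid\ell_j^Ty=\ell_j^Tx,\ j\in J_0\}$. Only finitely many such sets occur for each $t$. The solutions therefore form a semialgebraic set of dimension at most one. Connected semialgebraic sets are path-connected [2], so $t=1$ is reached along a path in the closure of this curve.

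## 4 On the limits of the embedding

### 4.1 Preliminary outline

Every function that lacks the tangent property will be shown to contain the following configuration. We then use it to enclose the feasible set by a wall that $\Sigma_{gc}$ cannot cross.

**Definition 4.1** A pair $(x^*,p)$ is a **contour pair** of $g\in C^2$ if $g(x^*)\le0<g(p)$ and, with $d:=p-x^*$,

$$Dg(p)\ne0,\qquad Dg(p)d=0,\qquad d^TD^2g(p)d\ne0.$$

**Lemma 4.2** *If $g\in C^\infty$ does not have the tangent property, then it has a contour pair with $g(x^*)<0$.*

**Proof:** The set $O$ of all $x\in\Omega(g)$ for which $H_g(x)$ meets $\{g<0\}$ is open and non-empty. So $g(O)$ is open, and by Sard's theorem it contains a regular value $\lambda>0$ of $g$. Put $S:=\{g=\lambda\}$, and let $H$ be the tangent hyperplane at some point of $S\cap O$.

Suppose that no pair of the required kind exists. At each $p\in O$ the quadratic form $D^2g(p)$ then vanishes on a non-empty open subset of $\ker Dg(p)$, hence on all of $\ker Dg(p)$. Thus the second fundamental form of $S$ vanishes on $S\cap O$, and near each point of $S\cap O$ the hypersurface $S$ is a hyperplane.

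The set $\{x\in S\mid H_g(x)=H\}$ is non-empty, closed and contained in $H\cap O$. By the preceding sentence it is also open in $H$. Hence it equals $H$, and $g=\lambda$ on $H$. But $H$ meets $\{g<0\}$, a contradiction. ∎

In the next lemma the weights $w_j$ of the embedding are free positive numbers. For a contour pair $(x^*,p)$ of $g_1$ we fix a unit vector $a$ orthogonal to $d$ and to $\nabla g_1(p)$. This is where $n\ge3$ is needed.

**Lemma 4.3** *Let $n\ge3$ and $g_1,\dots,g_s\in C^2$, and let $(x^*,p)$ be a contour pair of $g_1$. Let $\eta>0$, $z_0>1$ and $\bar x:=x^*+z_0d$. Let $W\subset(0,\infty)^s$ be a non-empty compact set with*

$$g_1(p)/w_1>g_j(p)/w_j\qquad\text{for all }w\in W,\ j=2,\dots,s. \tag{4.1}$$

*Then there are a convex real-analytic function $g_0$, a bounded open set $U$ and numbers $\omega,\beta>0$ with the following properties.*

*(a) $g_0(x^*)<0$ and $\{g_0\le0\}\subset U$.*

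*(b) $\omega/2<g_0(\bar x)<2\omega$, and the line $\bar x+\mathbb Ra$ misses $\operatorname{cl}U$.*

*(c) $g_0<\beta$ on $\operatorname{cl}U$, and every point of $\{g_0\le\beta\}$ has distance less than $\eta$ from the line $x^*+\mathbb Rd$.*

*(d) Let $X$ be a compact set such that $X+\mathbb Ra$ misses $\operatorname{cl}U$, and let $K$ be sufficiently large. Consider the embedding with $f(x)=Ka^Tx$ and the constraints $g_0,\dots,g_s$, for any $x^0\in X$, $w\in W$, $w_0\in[\omega/2,2\omega]$ and $q$ with $\operatorname{cl}U\subset\operatorname{int}B$. Then*

$$\Sigma_{gc}\cap(\partial U\times[0,1])=\emptyset,\qquad \Sigma_{gc}\cap(\operatorname{cl}U\times\{0\})=\emptyset. \tag{4.2}$$

**Proof:** Write $x=x^*+zd+y$ with $y\perp d$, so that $\partial_z$ is the derivative along $d$.

*Step 1: the wall.* By the implicit function theorem there are $\delta>0$ and a continuous function $\zeta$ with $\zeta(0)=1$ such that $\partial_zg_1=0$ on the disc

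$$\Delta:=\{x\mid\|y\|\le\delta,\ z=\zeta(y)\}.$$

Decrease $\delta$ so that on $\Delta$:

- $\frac12<z<z_0$ and $g_1>0$;
- $g_1/w_1>g_j/w_j$ for all $w\in W$ and $j\ge2$;
- $a$ and $\nabla g_1$ are linearly independent.

Choose $A$ with $A\min\{\delta,\eta\}^2>2z_0+5$, and put

$$\varphi_1:=A\|y\|^2-z-1,\qquad \varphi_2:=z-\tfrac12,\qquad b:=z_0-\tfrac12,$$

$$U:=\{x\mid\|y\|<\delta,\ \varphi_1<b+1,\ z<\zeta(y)\}.$$

The set $U$ is open and bounded, and $p\in\operatorname{cl}U$. On $\operatorname{cl}U$ we have $z<z_0$ and $A\|y\|^2\le b+2+z_0$, hence $\|y\|<\delta$. Therefore

$$\partial U\subset\Delta\cup\Lambda,\qquad\Lambda:=\operatorname{cl}U\cap\{\varphi_1=b+1\}.$$

Let $\kappa:=\max_{\operatorname{cl}U}\varphi_2$, so that $\kappa<b$. Let $\lambda_0>0$ be the minimum of $g_1/w_1$ over $\Delta\times W$. Let $\lambda_1\ge\lambda_0$ be the maximum of all $g_j/w_j$, $j\ge1$, over $\operatorname{cl}U\times W$.

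*Step 2: the convex constraint.* For large $k$ put

$$g_0:=e^{k\varphi_1}+e^{k\varphi_2}-1,\qquad\omega:=e^{kb},\qquad\beta:=3e^{k(b+1)}.$$

The function $g_0$ is convex and analytic. The objects of Step 1 do not depend on $k$.

For (a), note that $g_0(x^*)=e^{-k}+e^{-k/2}-1<0$. If $g_0(x)\le0$, then $\varphi_1,\varphi_2<0$. This gives $z<\frac12$ and $A\|y\|^2<\frac32$, so $x\in U$.

For (b), note that $g_0(\bar x)=\omega+e^{-k(z_0+1)}-1$, and that $z=z_0$ on $\bar x+\mathbb Ra$.

For (c), we have $g_0<2e^{k(b+1)}$ on $\operatorname{cl}U$. If $g_0(x)\le\beta$, then $\varphi_1,\varphi_2\le b+2$. Hence $A\|y\|^2\le2z_0+\frac92$, and $\|y\|<\eta$.

For large $k$ and all $w_0\in[\omega/2,2\omega]$ we also have

$$g_0/w_0>\lambda_1\quad\text{on }\Lambda, \tag{4.3}$$

$$x\in\operatorname{cl}U,\quad g_0(x)/w_0\ge\lambda_0\quad\Longrightarrow\quad\partial_zg_0(x)<0. \tag{4.4}$$

Indeed, on $\Lambda$ we have $g_0/w_0\ge(e^{k(b+1)}-1)/(2e^{kb})$, which tends to infinity with $k$. Under the hypothesis of (4.4),

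$$e^{k\varphi_1}+e^{k\varphi_2}>\tfrac12\lambda_0e^{kb}>2e^{k\kappa}\ge2e^{k\varphi_2},$$

so that $\partial_zg_0=k(e^{k\varphi_2}-e^{k\varphi_1})<0$. We now fix $k$.

*Step 3: independence on the wall.* Let $\Phi:=\max_{0\le j\le s}g_j/w_j$, and let $x\in\partial U$. Then $\Phi(x)\ge\lambda_0$. By (4.3) and the choice of $\Delta$, only the indices $0$ and $1$ can attain the maximum, and $1$ can do so only on $\Delta$.

We claim that $a$ and the gradients $\nabla g_j(x)$ of the maximizing indices are linearly independent. Multiply a linear relation between them by $d$. We have $a^Td=0$. If $1$ is maximizing, then $Dg_1(x)d=0$. If $0$ is maximizing, then $Dg_0(x)d<0$ by (4.4). So $\nabla g_0$ does not occur in the relation. The remaining coefficients vanish by the choice of $\Delta$.

*Step 4: proof of (d).* The ball constraint is inactive on $\operatorname{cl}U$. A g.c. point $x\in\operatorname{cl}U$ without active constraints would satisfy

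$$tKa+2(1-t)(x-x^0)=0.$$

This forces $t<1$ and $x\in x^0+\mathbb Ra$, which is excluded. In particular there is no g.c. point in $\operatorname{cl}U\times\{0\}$.

Suppose that, for a sequence $K\to\infty$ and admissible choices of $x^0,w,w_0,q$, there are g.c. points $(x,t)$ with $x\in\partial U$. Each has an active constraint. So $t=1/(1+\Phi(x))$, which is bounded away from $0$, and the active indices are the maximizing ones. Consequently

$$\nabla_xf(x,t)/(tK)\to a.$$

Pass to a subsequence along which $x,w,w_0$ converge and the active set is constant. In the limit, $a$ and the gradients of some maximizing indices are linearly dependent at a point of $\partial U$. This contradicts Step 3. ∎

By (a) and (4.2), the set $\Sigma_{gc}\cap(U\times[0,1])$ is open and closed in $\Sigma_{gc}$. It contains all points of $\Sigma_{gc}$ with $t=1$ and none with $t=0$. Thus **no connected subset of $\Sigma_{gc}$ meets both $t=0$ and $t=1$.** This conclusion uses only the set $\{g_0\le0\}$ and the values of $g_0$ near $\operatorname{cl}U$.

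We now return to the weights $w_j=|g_j(x^0)|$.

**Corollary 4.4** *Let $n\ge3$ and $g_1,\dots,g_s\in C^2$. Let $(x^*,p)$ be a contour pair of $g_1$ with $g_j(x^*)\le0$ for all $j$. Suppose that, for some $z_0>1$, the numbers $w_j=|g_j(x^*+z_0d)|$ are positive and satisfy (4.1).*

*Then there are a convex analytic function $g_0$ with $g_0(x^*)<0$ and a linear objective with the following properties. The feasible set of $g_0,\dots,g_s$ is non-empty and compact. The embedding is unsuccessful for all $x^0$ in a non-empty open set and all sufficiently large $q$.*

**Proof:** Apply Lemma 4.3 with a small compact neighbourhood $W$ of the given weight vector. By (b), a small closed ball $X$ around $\bar x$ is admissible in (d). If $X$ is small enough, the weights belonging to each $x^0\in X$ lie in the prescribed ranges. ∎

The failure is stable. Fix $x^0$ and $q$. Limits of feasible points are feasible, and limits of g.c. points are g.c. points. Hence (4.2), and the inclusion in $U$ of the feasible set at $t=1$, persist under uniformly $C^1$-small perturbations of the one-parametric problem. So the failure cannot be removed by a sufficiently small perturbation to a problem that is regular in the sense of Jongen, Jonker and Twilt [10].

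### 4.2 Problems without equality constraints

Below, "always successful" means successful for all problems of the stated kind and all $x^0,q$ satisfying (A1) and (A2).

**Theorem 4.5** *Let $n\ge3$, and let $g\in C^\infty(\mathbb R^n,\mathbb R)$ satisfy (R). The following are equivalent:*

*(i) $g$ has the tangent property.*

*(ii) $g$ is one-sided.*

*(iii) The embedding is always successful if the constraints are $g$ and any one-sided functions, and $f\in C^1$.*

*(iv) The embedding is always successful if the constraints are $g$ and one convex analytic function, and $f$ is linear.*

*If (i) is violated, a problem as in (iv) with a strictly feasible point fails for an open set of starting points and all large $q$.*

**Proof:** (i) ⇒ (ii) is Lemma 2.2(c). (ii) ⇒ (iii) is Theorem 3.1. (iii) ⇒ (iv) follows from Lemma 2.2(b).

If (i) is violated, Lemma 4.2 gives a contour pair with $g(x^*)<0$. For $z_0>1$ close to $1$ we have $g(x^*+z_0d)>0$. Corollary 4.4 with $s=1$ shows that (iv) is violated and proves the last assertion. ∎

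If the additional constraint need only be one-sided, even random restarts can be defeated.

**Theorem 4.6** *Let $n\ge3$, let $g\in C^\infty$ lack the tangent property, and let $R,\varepsilon>0$. Then there are a one-sided $C^\infty$-function $\tilde g$ and a linear objective with the following properties. The set $\{g\le0,\ \tilde g\le0\}$ is non-empty and compact. For all large $q$, the embedding is unsuccessful for all $x^0$ with $\|x^0\|\le R$ and $g(x^0)\ne0$, except for a set of Lebesgue measure less than $\varepsilon$.*

**Proof:** Take a contour pair from Lemma 4.2. The plane $E:=x^*+\mathbb Rd+\mathbb Ra$ has measure zero, since $n\ge3$. Choose a compact subset $X$ of $\{\|x\|\le R,\ g(x)\ne0\}\setminus E$ whose complement in this set has measure less than $\varepsilon$. We may assume $X\neq\emptyset$.

Apply Lemma 4.3 with $s=1$, $z_0=2$, $W:=\{|g(x)|\mid x\in X\}$ and $\eta:=\operatorname{dist}(X,E)$. By (c), the set $X+\mathbb Ra$ misses $\{g_0\le\beta\}$, which contains $\operatorname{cl}U$.

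Choose $\beta'$ with $\max_{\operatorname{cl}U}g_0<\beta'<\beta$. Let $\gamma$ be a $C^\infty$-function with

$$\gamma(u)=u\ \ (u\le\beta'),\qquad\gamma(u)>0\ \ (u>0),\qquad\gamma(u)=\omega\ \ (u\ge\beta).$$

Then $\tilde g:=\gamma\circ g_0$ is one-sided by Lemma 2.2(b). It agrees with $g_0$ near $\operatorname{cl}U$, and $\{\tilde g\le0\}=\{g_0\le0\}$. Its weight is $\omega$ for every $x^0\in X$. Hence (4.2) holds for all $x^0\in X$, with one constant $K$. ∎

### 4.3 Problems with equality constraints

For one equation, (1.1) is the splitting into $h\le0$ and $-h\le0$. The next theorem shows that equations like the one computed in [5] are the only ones for which this splitting is always safe.

**Theorem 4.7** *Let $n\ge3$. Let $h\in C^\infty(\mathbb R^n,\mathbb R)$ have a zero, and let $0$ be a regular value of $h$. The following are equivalent:*

*(i) $h$ is a ridge function.*

*(ii) The embedding is always successful if the constraints are $h$, $-h$ and any one-sided functions, and $f\in C^1$.*

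*(iii) The embedding is always successful if the constraints are $h$, $-h$ and one convex analytic function, and $f$ is linear.*

**Proof:** (i) ⇒ (ii) ⇒ (iii) follows from Lemma 2.2 and Theorem 3.1. Assume (iii).

Suppose that $h$ lacks the tangent property, and take a contour pair from Lemma 4.2. Replacing $x^*$ by a zero of $h$ on the segment $[x^*,p]$ gives a contour pair with $h(x^*)=0$. Corollary 4.4 applies to $g_1=h$ and $g_2=-h$ with $z_0$ close to $1$, because $g_1(p)>0>g_2(p)$. This contradicts (iii). Hence $h$, and by symmetry $-h$, has the tangent property.

Let $h(\hat x)=0$, $\ell:=\nabla h(\hat x)$ and $H:=H_h(\hat x)$. There are points $x_k\in\Omega(h)$ converging to $\hat x$. Every point of $H$ is a limit of points of $H_h(x_k)$, so $h\ge0$ on $H$. The same argument for $-h$ gives $h=0$ on $H$. Therefore $\nabla h$ is a non-zero multiple of $\ell$ at every point of $H$.

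Suppose that $h(x)\ne0$ and $\nabla h(x)\notin\mathbb R\ell$. Then $H_h(x)$ meets $H$ transversally. At a common point, the restriction of $h$ to $H_h(x)$ vanishes and has a non-zero derivative. So $h$ takes both signs on $H_h(x)$. This contradicts the tangent property of $h$ or of $-h$.

Thus $\nabla h\in\mathbb R\ell$ on the dense set $\{h\ne0\}$, and by continuity everywhere. So $h$ is a ridge function. ∎

Now let $h=(h_1,\dots,h_m)^T$. A **splitting** is a family of non-zero vectors $c^1,\dots,c^N\in\mathbb R^m$ such that

- the inequalities $(c^l)^Tu\le0$, $l=1,\dots,N$, hold only for $u=0$;
- no vector is a positive multiple of another.

The system $h=0$ is then replaced by $g_l:=(c^l)^Th\le0$, $l=1,\dots,N$. The second condition excludes repetitions, which would make every feasible point where the repeated constraint is active a g.c. point. The splitting (1.1) has the smallest possible size, $N=m+1$.

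**Theorem 4.8** *Let $n\ge3$ and $2\le m\le n$. For a splitting the following are equivalent:*

*(i) $N=2m$, and up to positive factors the inequalities are $\pm h_i\le0$.*

*(ii) The embedding is always successful if the $h_i$ are ridge functions, the other constraints are one-sided, and $f\in C^1$.*

*(iii) The embedding is always successful if each $h_i$ is a polynomial in $x_i$ of degree at most two with simple zeros, there is one other constraint, which is convex and analytic, and $f$ is linear.*

*In particular, every splitting with $N<2m$ fails on a problem as in (iii), for an open set of starting points and all large $q$.*

**Proof:** (i) ⇒ (ii) ⇒ (iii) follows from Lemma 2.2 and Theorem 3.1.

If every $c^l$ has only one non-zero entry, the definition of a splitting gives (i). So if (i) is violated, we may assume that $c:=c^1$ has at least two non-zero entries and that $c_1\ne0$.

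The hyperplane $c^\perp$ lies in no coordinate hyperplane. It also lies in no $(c^l)^\perp$ with $c^l\notin\mathbb Rc$. Hence there is a vector $v$ with

$$c^Tv=0,\qquad v_i\ne0\ \text{ for all }i,\qquad (c^l)^Tv\ne0\ \text{ whenever }c^l\notin\mathbb Rc.$$

Scale $v$ so that $c_1v_1\ne-2$, and put

$$h_1(x):=v_1x_1+\frac{x_1(2-x_1)}{c_1},\qquad h_i(x):=v_ix_i\quad(i=2,\dots,m).$$

All zeros of these polynomials are simple. Let $x^*:=0$ and $p=d:=(1,\dots,1)^T$. Then

$$g_1(zd)=z(2-z),\qquad Dg_1(p)=(c_1v_1,\dots,c_mv_m,0,\dots,0)\ne0.$$

So $(x^*,p)$ is a contour pair of $g_1$, and $g_l(x^*)=0$ for all $l$.

Let $z_0<2$ tend to $2$. The weight $w_1=z_0(2-z_0)$ is positive and tends to $0$, whereas $g_1(p)=1$. For $c^l\notin\mathbb Rc$, the weight $w_l$ tends to $2|(c^l)^Tv|>0$. If $c^l$ is a negative multiple of $c$, then $w_l>0$ and $g_l(p)<0$. Thus (4.1) holds for $z_0$ close to $2$. Corollary 4.4 shows that (iii) is violated and proves the last assertion. ∎

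**Example 4.1** Let $n=3$ and $h_i(x)=x_i(x_i-1)$ for $i=1,2$. The splitting (1.1) gives

$$g_1=x_1(1-x_1)+x_2(1-x_2),\qquad g_2=h_1,\qquad g_3=h_2.$$

Take $x^*=0$ and $p=d=(\frac35,\frac3{10},0)^T$. Then

$$g_1(p)=\tfrac9{20},\qquad Dg_1(p)=(-\tfrac15,\tfrac25,0),\qquad Dg_1(p)d=0,\qquad d^TD^2g_1(p)d=-\tfrac9{10}.$$

Moreover $g_2(p),g_3(p)<0$, and no $g_j$ vanishes at $\frac32p$. Corollary 4.4 yields a feasible problem

$$\min\{Kx_3\mid g_0(x)\le0,\ x_1,x_2\in\{0,1\}\}$$

with convex $g_0$, on which (1.1) fails for all starting points near $(\frac9{10},\frac9{20},0)^T$.

With the four inequalities $\pm h_i\le0$, the same problem has $C(x^0)\supset M\times\{1\}$ for every admissible starting point, by Corollary 3.2. Even (1.1) is successful if the equations are written as $x_i(1-x_i)=0$, since the aggregated constraint is then convex.

## 5 Conclusions and further remarks

(i) For $n\ge3$ and smooth functions satisfying (R), the chain "convex, pseudoconvex, quasiconvex" of admissible constraints ends at the tangent property. For smooth regular equations it ends at the ridge functions. For $n=1$ every function is a ridge function, so $\hat P(t)$ is always successful. The necessity statements are not proved for $n=2$.

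(ii) The characterizations concern conditions imposed on each constraint separately. A particular system may succeed for other reasons, for instance because it satisfies the Enlarged MFCQ. That condition, together with regularity, also yields a path of stationary points. Theorem 3.1 allows negative multipliers.

(iii) Theorem 3.1 is an existence result. The signs in its proof depend on an unknown feasible point, so a method has to explore the branches of $C(x^0)$. No bound on the effort is claimed, and the class contains binary linear programming.

(iv) Remark 3.5(i) of [5] asks whether points of Type 4 or turning points of Type 5 can occur on the path of minimizers when $f$ is convex and the $g_j$ are only quasiconvex. It concerns regular embeddings with the constraints $g_j(x)+(t-1)w_j\le0$. Under (A1) and (A2) the answer is no for $t<1$.

Such points violate the MFCQ (cf. [5], Remark 4.4), so it suffices to verify the MFCQ at a point $(x,t)$ of Type 4 or 5. Let $x^*\in M$, and let $j$ be active. Then $g_j(x)>0\ge g_j(x^*)$. Quasiconvexity gives $Dg_j(x)(y-x)\le0$ for all $y$ near $x^*$. Hence either $Dg_j(x)(x^*-x)<0$ or $Dg_j(x)=0$.

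Suppose $Dg_j(x)=0$. At points of Types 4 and 5, the linear relation between the active gradients is unique up to a factor and has no zero coefficient [10]. So $j$ is the only active constraint, the point is of Type 4, and $D^2g_j(x)$ is non-singular. By quasiconvexity it has no negative eigenvalue, so $x$ is a strict local minimizer of $g_j$. This contradicts $g_j\le g_j(x)$ on the segment $[x,x^*]$.

Therefore $x^*-x$ is a Mangasarian–Fromovitz vector. For the embedding $P^*(t)$ of [5] one appends a large positive last component to it. The restriction to $t<1$ is needed: for $g(x)=\|x\|^2$ and $f(x)=x_1$, a point of Type 4 occurs at $(0,1)$.
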